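# NEAR-OPTIMAL QUANTUM VARIANCE REDUCTION FOR SAMPLING FROM GIBBS DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a quantum algorithm for sampling from $\pi\propto e^{-f}$ on $\mathbb R^d$, where $f=\frac1n\sum_i f_i$ has $L$-smooth components and $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$. With $\kappa=L/\alpha$, it reaches KL divergence $\epsilon$ using $\tilde O(n+\kappa\sqrt d)$ component gradient queries, and its dependence on $1/\epsilon$ is polylogarithmic. The previous bound for quantum variance reduction was $\tilde O(\kappa^2(n\sqrt d+d^{3/2}n^{1/3}/\epsilon))$.

We also prove a quantum lower bound of $\tilde\Omega(n+\kappa\sqrt{\min\{n,d\}})$ when $n$ and $d$ are at least of order $\log^2\kappa$. The algorithm is therefore optimal up to logarithmic factors for $n\ge d\gtrsim\log^2\kappa$. Its main idea is to make all gradient estimation errors Gaussian, so that they can serve as part of the sampler's own noise.

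## 1 INTRODUCTION

Posterior distributions in Bayesian inference often have one term in the potential for each data point. This leads to the problem of sampling from

$$\pi(x)\propto e^{-f(x)},\qquad f=\frac1n\sum_{i=1}^n f_i,$$

with few evaluations of the component gradients. A quantum algorithm accesses these through the oracle

$$O_{\nabla f}\,|x\rangle|i\rangle|0\rangle=|x\rangle|i\rangle|\nabla f_i(x)\rangle. \tag{1}$$

The closest earlier work is *Faster Sampling from Gibbs Distributions with Quantum Variance Reduction*, which we cite as [QVR]. Its bounds also appear in Ozgul et al. (2025). It inserts quantum mean estimation into variance-reduced Langevin and Hamiltonian Monte Carlo. Under a log-Sobolev inequality (LSI), its Theorem 4.9 lowers the classical term $n^{1/2}/\epsilon$ to $n^{1/3}/\epsilon$. Classical samplers with polylogarithmic dependence on $1/\epsilon$ are also known, but in their bounds $\kappa$ is still multiplied by a power of $n$ (Table 1).

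Three obstacles must be overcome to remove both the power of $n$ and the power of $1/\epsilon$.

1. A single reference gradient becomes less useful as the chain moves, and each refresh costs $n$ queries.
2. Reference gradients can themselves be estimated, but their errors then persist for many steps. A variance bound on such errors gives only polynomial accuracy.
3. The cost of an estimate grows with the distance traveled, and a chain far from equilibrium travels fast.

We estimate gradient differences on all dyadic time scales, using a quantum routine whose error is Gaussian with a covariance that we prescribe. We then inject correlated noise with the complementary covariance. The combined noise is white, so the iterates follow the proximal sampler for $\pi$, up to exponentially small subroutine errors. Far from equilibrium we permit extra estimation noise, which offsets the faster motion.

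**Table 1:** Component gradient complexity with $L=1$, omitting logarithmic factors. The cited results have differing initialization conditions, and $\nu>0$ is any fixed constant.

| Algorithm | Assumptions | Metric | Gradient complexity |
|---|---|---|---|
| SVRG-LMC (Kinoshita & Suzuki, 2022) | LSI | KL | $\kappa^2(n+d\sqrt n/\epsilon)$ |
| Lee et al. (2021) | Strongly convex | TV | $n+\kappa(\sqrt{nd}+d)$ |
| Chen et al. (2026b) | LSI | TV | $n+\kappa(\sqrt{nd}+n^{2/3}d^{1/3})$ |
| Chen et al. (2026c), full gradients | LSI | TV | $n\kappa d^{1/5}$ |
| Guo et al. (2026), full gradients | LSI | TV | $n\kappa(d+\kappa+1/\epsilon)^\nu$ |
| QSVRG-HMC [QVR] | Strongly convex | $W_2$ | $\kappa^{3/2}\sqrt d/\epsilon+\kappa^{3/4}d^{7/8}\sqrt n/\epsilon^{3/4}$ |
| QCV-HMC [QVR] † | Strongly convex | $W_2$ | $\kappa^{9/4}d^{5/4}/\epsilon^{3/2}$ |
| QSVRG-LMC [QVR] | LSI | KL | $\kappa^2(n\sqrt d+d^{3/2}n^{1/3}/\epsilon)$ |
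| **Theorem 4.6** | LSI | KL, TV, $W_2$ | $n+\kappa\sqrt d$ |
| **Theorem 4.7** † | Strongly convex | KL, TV, $W_2$ | $\kappa\sqrt d$ |
| **Lower bound, Theorem 4.8** | LSI | TV | $n+\kappa\sqrt{\min\{n,d\}}$ |

† Given a point near the minimizer and the full gradient at that point.

For $n\ge\sqrt d$, Theorem 4.6 improves on every earlier LSI bound in the table. For $n<d$ our upper and lower bounds need not match, and we leave that regime open.

## 2 RELATED WORK

The proximal sampler is due to Lee et al. (2021), and Chen et al. (2022) analyzed it under LSI. Chen et al. (2026a,b) implemented it by first-order rejection sampling, which we use for our local step. Chen et al. (2026b) also combine their finite-sum bound with that of Lee et al. to obtain $\tilde O(n+\kappa\sqrt{nd})$. Our second term is smaller by a factor $\sqrt n$.

Reducing the injected noise to compensate for gradient noise is an established idea (Chen et al., 2014; Matthews & Weare, 2018; Das et al., 2023). Guo et al. (2026) use the noise of a subroutine as the forward noise of the proximal sampler. We apply such compensation to errors that are correlated across time. Dyadic aggregation comes from private counting (Dwork et al., 2010), and nested or tree-based gradient estimators appear in Zhou et al. (2018) and Asi et al. (2021).

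Our quantum estimator follows the phase-and-Fourier method of Jordan (2005) and Cornelissen et al. (2022). It uses a Gaussian initial state, as in the phase estimation of Chen, Gilyén & de Wolf (2025). Quantum walks give a better power of $\kappa$ for strongly convex potentials (Childs et al., 2022), but use full evaluations of the potential. Zhang et al. (2024) study quantum finite-sum optimization.

Our lower bound builds on the chain constructions of Carmon et al. (2020), the hybrid method (Bennett et al., 1997; Garg et al., 2021), and the counting argument of Farhi et al. (1999). It uses a quantitative special case of the low-temperature connection between LSI and the Polyak–Łojasiewicz inequality (Chewi & Stromme, 2024). Classical query complexity under these two conditions is studied by Zhou & Suzuki (2026) and Yue et al. (2023), respectively.

### 2.1 PRELIMINARIES

**Notation:** The symbols $c,C$ denote positive universal constants, and $\varpi=3.14\ldots$ is the circle constant. We write $\wedge$ and $\vee$ for minimum and maximum. The starting point is $x_{\rm in}$. For a sufficiently large constant $C_0$, set

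$$\Lambda=C_0\log\frac{\kappa d\,\big(2+\|\nabla f(x_{\rm in})\|/\sqrt L\big)}{\epsilon}.$$

In our results $\tilde O$ hides fixed powers of $\Lambda$.

**Quantum computation:** We count calls to (1), its inverse, and their controlled versions. Input-independent operations and measurements are free. As in [QVR], registers have enough precision that arithmetic rounding is ignored.

**Metrics:** We use total variation TV, the Wasserstein distance $W_2$, KL divergence, and relative Fisher information FI. The Rényi divergences are $R_q(\mu\|\pi)=\frac1{q-1}\log\int\mu^q\pi^{1-q}$ and $R_\infty(\mu\|\pi)=\log\operatorname{ess\,sup}(\mu/\pi)$. Cauchy–Schwarz gives

$$R_2(\mu'\|\pi)\le\tfrac32R_4(\mu'\|\mu)+R_3(\mu\|\pi). \tag{2}$$

## 3 BACKGROUND

### 3.1 THE PROXIMAL SAMPLER

For a step size $\eta$, let $\pi^y(x)\propto\exp(-f(x)-\|x-y\|^2/(2\eta))$. Given deterministic vectors $e_k$, define the *shifted chain*

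$$y_k=x_k+z_k-\eta e_k,\qquad x_{k+1}\sim\pi^{y_k},\qquad z_k\overset{\rm iid}\sim N(0,\eta I). \tag{3}$$

The proximal sampler is the case $e_k=0$. It is a Gibbs sampler, reversible with respect to $\pi$.

**Lemma 3.1** (Chen et al., 2022, Theorem 3). *If $\pi$ satisfies LSI with constant $\alpha$, the laws $\mu_k$ of the proximal sampler satisfy $R_q(\mu_k\|\pi)\le(1+\alpha\eta)^{-2k/q}R_q(\mu_0\|\pi)$ for all $q\ge1$.*

The next lemma adapts first-order rejection sampling. Its procedure does not need to know $\nabla f(x)$.

**Lemma 3.2** (Local Step). *Suppose every $\nabla f_i$ is $1$-Lipschitz, and let $\eta=c_0/(\Lambda\sqrt d)$ for a small constant $c_0$. For any $x,u\in\mathbb R^d$, a classical procedure* Local$(x,u)$ *samples from $\pi^{x+u+\eta\nabla f(x)}$ within TV distance $e^{-\Lambda}$. It uses $O(b(\Lambda+\log b))$ queries, where $b=\Theta(\Lambda^2(1+\eta\|u\|^2))$.*

### 3.2 QUANTUM MEAN ESTIMATION

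We use the following form of Hamiltonian simulation (Low & Chuang, 2019; Gilyén et al., 2019). Suppose a Hermitian matrix $H$ is the top-left block of a unitary $V$. Then $O(t+\log(1/\delta))$ controlled uses of $V$ and $V^\dagger$ implement $e^{\mathrm itH}$ to error $\delta$.

**Lemma 3.3** (Gaussian Mean Estimation). *Let $v_1,\dots,v_n\in\mathbb R^d$ be given by a quantum oracle, with a known bound $\|v_i\|\le r$. For $\sigma>0$, a procedure* GaussMean$((v_i),\sigma)$ *samples from $N(\frac1n\sum_iv_i,\sigma^2I)$ within TV distance $e^{-\Lambda}$. It uses $O\big((1+r/\sigma)(\Lambda+\log(2+r/\sigma))\big)$ queries.*

Lemmas 3.2 and 3.3 are proved in Appendix A.1.

## 4 QUANTUM COMPLEXITY OF FINITE-SUM SAMPLING VIA GRADIENT ORACLE

We make the same two assumptions as Theorem 4.9 of [QVR].

**Assumption 4.1** (Lipschitz Component Gradients). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2** (Log-Sobolev Inequality). For every $\mu$, $\mathrm{KL}(\mu\|\pi)\le\frac1{2\alpha}\mathrm{FI}(\mu\|\pi)$.

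These imply $\kappa=L/\alpha\ge1$. In the algorithms and proofs we rescale space so that $L=1$.

### 4.1 SAMPLING UNDER LOG-SOBOLEV INEQUALITY VIA THE PROXIMAL SAMPLER

Take $\eta$ from Lemma 3.2, and let $K=2^J$ be the least power of two with $\eta K\ge6\kappa\Lambda$. Then $K=\tilde O(\kappa\sqrt d)$ and $J+1\le\Lambda$.

For $0<k<K$, let $2^{\ell(k)}$ be the largest power of two dividing $k$, and put $k^-=k-2^{\ell(k)}$. Set $\ell(0)=J$ and $I_k=\{k,\dots,k+2^{\ell(k)}-1\}$.

> **Algorithm 1** TreeGrad
>
> **input** Index $k$, iterates $x_0,\dots,x_k$, earlier estimates, noise levels $\sigma_0,\dots,\sigma_J$.
>
> 1. If $k=0$, compute $\nabla f(x_0)$ and return $g_0\sim N(\nabla f(x_0),\sigma_J^2I)$.
> 2. Otherwise return $g_k=g_{k^-}+\text{GaussMean}\big((\nabla f_i(x_k)-\nabla f_i(x_{k^-}))_i,\ \sigma_{\ell(k)}\big)$, using $r=\|x_k-x_{k^-}\|$.

Call a run *ideal* if Local and GaussMean sample exactly from their target laws, at their stated costs. In an ideal run, telescoping gives

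$$g_k=\nabla f(x_k)+\sum_{j:\,k\in I_j}\xi_j,\qquad \xi_j\sim N(0,\sigma_{\ell(j)}^2I)\ \text{independent}. \tag{4}$$

Define $s_\ell^2=(\Lambda\eta2^\ell)^{-1}$ and the $K\times K$ matrix $\Sigma=\sum_js_{\ell(j)}^2\mathbf 1_{I_j}\mathbf 1_{I_j}^\top$. The intervals at one level are disjoint, so each level contributes operator norm $1/(\Lambda\eta)$. Hence $\eta I-\eta^2\Sigma\succeq0$.

> **Algorithm 2** Phase
>
> **input** Point $x_0$, extra noise level $\tau\ge0$.
>
> 1. Draw $(w_0,\dots,w_{K-1})\sim N(0,(\eta I-\eta^2\Sigma)\otimes I_d)$.
> 2. For $k=0,\dots,K-1$, obtain $g_k$ from TreeGrad with $\sigma_\ell^2=s_\ell^2+\tau^2$. Set $u_k=w_k-\eta g_k$ and $x_{k+1}=\text{Local}(x_k,u_k)$.
> 3. Return $x_K$.

**Lemma 4.3** (Noise Absorption). *An ideal phase is a mixture of shifted chains (3), with $u_k=y_k-x_k-\eta\nabla f(x_k)$. The shifts are independent of $x_0$, and each $e_k$ is a centered Gaussian with covariance at most $\Lambda\tau^2I$. For $\tau=0$, the phase is exactly the proximal sampler.*

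To bound the cost, we control the motion of the chain at every time scale.

**Lemma 4.4** (Trajectory Lemma). *Consider (3) with $x_0\sim\mu_0$. Suppose $\Delta\ge8\Lambda$, $R_\infty(\mu_0\|\pi)\le\Delta$, and $\eta\sum_k\|e_k\|^2\le\Delta$. With probability at least $1-e^{-\Lambda}$, for every $M\in\{1,2,4,\dots,K\}$,*

$$\sum_{j<K/M}\|x_{(j+1)M}-x_{jM}\|^2\le C\eta(Kd+M\Delta),\qquad \sum_{k<K}\|u_k\|^2\le C\eta(Kd+\Delta). \tag{5}$$

Put $\tau_\Delta^2=\Delta/(144\,\eta K\Lambda^2d)$.

**Theorem 4.5** (Convergence Theorem for One Phase). *Run an ideal phase from $\mu_0$, where $R_\infty(\mu_0\|\pi)\le\Delta$ and $8\Lambda\le\Delta\le8\kappa d\vee16\Lambda$.*

1. *If $\Delta>16\Lambda$ and $\tau=\tau_\Delta$, the output is within TV distance $(K+1)e^{-\Lambda}$ of a law $\mu$ with $R_\infty(\mu\|\pi)\le\Delta/2$.*
2. *If $\Delta\le16\Lambda$ and $\tau=0$, the output is within TV distance $e^{-\Lambda/2}$ of $\pi$.*

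*In both cases the cost is $n+\tilde O(\kappa\sqrt d)$, except with probability $(K+1)e^{-\Lambda}$.*

The full algorithm begins with gradient descent. It ends with a smoothing step that converts TV accuracy into KL accuracy.

> **Algorithm 3** QTree-PS
>
> **input** Oracle (1), $x_{\rm in}$, $\kappa$, $\epsilon$.
>
> 1. Set $x=x_{\rm in}$. Let $\gamma$ be the least number of the form $2^j\sqrt d$, $j\ge0$, with $\|\nabla f(x)\|\le2\gamma$.
> 2. While $\gamma\ge\sqrt d$: start a new tree at $x_0=x$ with all $\sigma_\ell=\gamma/(24\Lambda\sqrt d)$. Iterate $x_{k+1}=x_k-g_k$ until $\|g_k\|\le\gamma/2$ or $k=K-1$. Set $x=x_k$ and halve $\gamma$.
> 3. Replace $x$ by a draw from $N(x,I/2)$. Set $\Delta=8\kappa d\vee16\Lambda$.
> 4. While $\Delta>16\Lambda$, set $x=\text{Phase}(x,\tau_\Delta)$ and halve $\Delta$. Then set $x=\text{Phase}(x,0)$.
> 5. Project $x$ onto the ball of radius $D=C\kappa(\|\nabla f(x_{\rm in})\|+\sqrt{d\Lambda})$ about $x_{\rm in}$. Add $N(0,\frac\epsilon{4d}I)$ noise and return the result.
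>
> If a call would exceed the total budget $(n+\kappa\sqrt d)\Lambda^C$, go directly to step 5.

**Theorem 4.6** (Main Theorem for QTree-PS). *Under Assumptions 4.1 and 4.2, for every $x_{\rm in}$ and $\epsilon\in(0,1/2]$, the output law $\mu$ of Algorithm 3 satisfies*

$$\max\Big\{\mathrm{KL}(\mu\|\pi),\ \mathrm{TV}(\mu,\pi)^2,\ \tfrac\alpha2W_2(\mu,\pi)^2\Big\}\le\epsilon.$$

*Every execution uses $\tilde O(n+\kappa\sqrt d)$ queries.*

The proofs are in Appendix A. If $x_{\rm in}\sim\mu_0$ is random, as in [QVR], the accuracy guarantee persists by convexity of KL. Talagrand's inequality gives $\mathbb E\|\nabla f(x_{\rm in})\|^2/L\le4\kappa\,\mathrm{KL}(\mu_0\|\pi)+2d$. The expected cost therefore depends only polylogarithmically on $\mathrm{KL}(\mu_0\|\pi)$.

### 4.2 SAMPLING WITH A SUPPLIED CONTROL VARIATE

The term $n$ can be removed when one full gradient is available, as it is for QCV-HMC.

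**Theorem 4.7.** *Suppose additionally that $\nabla f(x_{\rm in})$ and a bound $R\ge\|x_{\rm in}-\mathbb E_\pi X\|$ are supplied. The guarantee of Theorem 4.6 is then attainable with $\tilde O(\kappa\sqrt d+R\sqrt{\kappa L})$ queries.*

If $f$ is $\alpha$-strongly convex with minimizer $x^\star$, then $\mathbb E_\pi\|X-x^\star\|^2\le d/\alpha$. Thus any start with $\|x_{\rm in}-x^\star\|^2=O(d/\alpha)$ gives cost $\tilde O(\kappa\sqrt d)$.

### 4.3 LOWER BOUNDS

**Theorem 4.8** (Quantum Lower Bound). *Let $\kappa\ge2$ and $n\wedge d\ge C\log^2\kappa$. Suppose a quantum algorithm achieves TV error $1/10$ on all instances satisfying Assumptions 4.1 and 4.2 with $L=1$, $\alpha=1/\kappa$, and $\|\nabla f(0)\|\le(n\kappa d)^C$. Its worst-case number of queries is*

$$\Omega\Big(n+\frac{\kappa\sqrt{n\wedge d}}{\log^{11}\kappa}\Big).$$

On this class, Theorems 4.6 and 4.8 show that the quantum query complexity is $n+\kappa\sqrt d$, up to powers of $\log(n\kappa d)$, whenever $n\ge d\ge C\log^2\kappa$.

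The instances behind the second term are nonconvex, and their difficulty lies in locating the mass of $\pi$. A separate argument shows that the strongly convex bound in Section 4.2 is tight for $n\ge\kappa\sqrt d$.

**Proposition 4.9.** *Let $\kappa\ge2$ and $n\wedge\kappa\sqrt d\ge C$. TV error $1/10$ requires $\Omega(n\wedge\kappa\sqrt d)$ quantum queries, even if $f$ is a strongly convex quadratic with known minimizer.*

Both lower bounds are proved in Appendix B.

## REFERENCES

[QVR] Anonymous. Faster sampling from Gibbs distributions with quantum variance reduction. Manuscript under review.

H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.

D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. JACM, 2001.

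C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026a.

F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026b.

F. Chen, S. Chewi, J. Lu, M. Zhang. High-accuracy simulation of Picard HMC, part I. arXiv:2609.38710, 2026c.

T. Chen, E. Fox, C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. ICML, 2014.

Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.

Y. Chen, A. Gilyén, R. de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. SODA, 2025.

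S. Chewi, A. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak–Łojasiewicz constant. arXiv:2411.11415, 2024.

A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC, 2022.

A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling. COLT, 2023.

C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

E. Farhi, J. Goldstone, S. Gutmann, M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. Phys. Rev. A, 1999.

A. Garg, R. Kothari, P. Netrapalli, S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. ITCS, 2021.

A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC, 2019.

W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

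S. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett., 2005.

Y. Kinoshita, T. Suzuki. Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. NeurIPS, 2022.

Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

E. Lieb, M. Loss. *Analysis*, second edition. AMS, 2001.

G. H. Low, I. Chuang. Hamiltonian simulation by qubitization. Quantum, 2019.

T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, 1988.

C. Matthews, J. Weare. Langevin Markov chain Monte Carlo with stochastic gradients. arXiv:1805.08863, 2018.

A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. STOC, 1999.

G. Ozgul, X. Li, M. Mahdavi, C. Wang. Quantum speedups for sampling and non-convex optimization with stochastic oracles. arXiv:2504.03626, 2025.

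P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

Y. Zhang, C. Zhang, C. Fang, L. Wang, T. Li. Quantum algorithms and lower bounds for finite-sum optimization. ICML, 2024.

D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## A PROOFS FOR THE SAMPLING ALGORITHM

We use two standard consequences of LSI (Bakry et al., 2014), namely Talagrand's inequality and Gaussian concentration:

$$W_2(\mu,\pi)^2\le2\kappa\,\mathrm{KL}(\mu\|\pi),\qquad \pi\big(\|X-\mathbb E_\pi X\|>\sqrt{\kappa d}+\sqrt{2\kappa t}\big)\le e^{-t}. \tag{6}$$

### A.1 PROOFS FOR THE SUBROUTINES

**Proof of Lemma 3.3.** Let $\bar v$ be the mean of the $v_i$. Define

$$\psi(q)=(2\varpi)^{-d/4}e^{-\|q\|^2/4},\qquad \theta(q)=\langle q,\bar v\rangle/(2\sigma).$$

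The squared modulus of the Fourier transform of $\psi e^{\mathrm i\theta}$ is the density of $N(\bar v/(2\sigma),I/4)$. Measuring the Fourier variable and multiplying by $2\sigma$ gives the required law. It therefore suffices to prepare this state to $L^2$ error $\delta=e^{-\Lambda}$.

Let $\theta_B(q)$ be the average of the numbers $\langle q,v_i\rangle/(2\sigma)$ after each is clipped to $[-B,B]$. Under the density $|\psi|^2$, each unclipped number is a centered Gaussian with standard deviation at most $s=1+r/\sigma$. Jensen's inequality and the Gaussian tail bound give

$$\|\psi e^{\mathrm i\theta}-\psi e^{\mathrm i\theta_B}\|_2^2\le\mathbb E(\theta-\theta_B)^2\le4s^2e^{-B^2/(2s^2)}.$$

The norm is at most $\delta/3$ for some $B=O(s\sqrt{\log(2s/\delta)})$.

Approximate $\psi$ by a normalized step function on finitely many small cubes, and evaluate $\theta_B$ at the cube centers. Since $\theta_B$ is $s$-Lipschitz, the added error can be made at most $\delta/3$, uniformly over the inputs. Identify the normalized cube indicators with the basis of a finite register. Under this isometry, the Fourier measurement is an input-independent measurement of that register.

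To apply the phase, prepare a uniform superposition over $i$ and query $v_i$. Rotate an ancilla so that its $|0\rangle$ amplitude is the clipped number divided by $B$. Then undo the query and the preparation. This two-query unitary has top-left block $\operatorname{diag}(\theta_B/B)$. Hamiltonian simulation applies $e^{\mathrm i\theta_B}$ to error $\delta/3$ with $O(B+\Lambda)$ queries. ∎

**Proof of Lemma 3.2.** Put $U_i(z)=f_i(x+z)-\langle\nabla f_i(x),z\rangle$, with average $U$. Then $\nabla U_i$ is $1$-Lipschitz and $\|\nabla U_i(z)\|\le\|z\|$. Completing the square shows that the required displacement $z$ has density proportional to

$$\exp\big(-U(z)-\|z-u\|^2/(2\eta)\big).$$

Its mode satisfies $z_*=u-\eta\nabla U(z_*)$, so $\|z_*\|\le2\|u\|$.

*Approximating the mode.* Let $U_{\mathcal I}$ be the average over a batch $\mathcal I$ of $b=\lceil C_1\Lambda^2(1+\eta\|u\|^2)\rceil$ independent uniform indices. Put $E_{\mathcal I}=\|\nabla U_{\mathcal I}(z_*)-\nabla U(z_*)\|$. Hoeffding's inequality for vectors gives

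$$\Pr\big(\sqrt\eta\,E_{\mathcal I}>c_1\sqrt t/\Lambda\big)\le2e^{-t}, \tag{7}$$

where $c_1$ can be made arbitrarily small by increasing $C_1$.

With one fixed batch, iterate $z\leftarrow u-\eta\nabla U_{\mathcal I}(z)$ from $z=u$. Each iteration replaces the distance $a$ to $z_*$ by at most $\eta a+\eta E_{\mathcal I}$. After $\lceil\log_2b\rceil$ iterations, the result $z'$ satisfies

$$\|z'-z_*\|\le2\eta\|u\|/b+2\eta E_{\mathcal I}\le Cc_1\sqrt{\eta/\Lambda},$$

except with probability $2e^{-2\Lambda}$. Fix such a $z'$.

*Estimating the log density.* Substitute $z=z'+\sqrt\eta\,\zeta$. Relative to $N(0,I)$, the target density of $\zeta$ is proportional to $e^{-h}$, where

$$h(\zeta)=U(z'+\sqrt\eta\,\zeta)+\langle z'-u,\zeta\rangle/\sqrt\eta+\text{const}.$$

Choose the constant so that $h$ has Gaussian mean zero, and define $h_{\mathcal I}$ by replacing $U$ with $U_{\mathcal I}$. The equation for $z_*$ yields

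$$\|\nabla h_{\mathcal I}(\zeta)\|\le\sqrt\eta\,E_{\mathcal I}+Cc_1/\sqrt\Lambda+\eta\|\zeta\|. \tag{8}$$

The same bound holds for $\nabla h$ without the first term.

Draw a fresh batch, $\zeta'\sim N(0,I)$, and a uniform $\theta\in[0,\varpi/2]$. Set

$$S=\tfrac\varpi2\big\langle\nabla h_{\mathcal I}(\zeta\sin\theta+\zeta'\cos\theta),\ \zeta\cos\theta-\zeta'\sin\theta\big\rangle.$$

Integration in $\theta$ gives $\mathbb E[S\mid\zeta]=h(\zeta)$. For $\zeta\sim N(0,I)$, the two rotated vectors are independent standard Gaussians. Thus, given the batch and the first vector, $S$ is a centered Gaussian with standard deviation $\frac\varpi2\|\nabla h_{\mathcal I}\|$. For small $c_0,c_1$, (7) and (8) imply

$$\mathbb ES^4\le C,\qquad \Pr(|S|>1)\le Ce^{-10\Lambda}.$$

The same representation with the full gradient, together with Jensen's inequality, gives $\mathbb Ee^{-2h}\le\mathbb Ee^{\varpi^2\|\nabla h\|^2/2}\le C$.

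Let $\bar S$ be $S$ clipped to $[-1,1]$, and let $\bar h=\mathbb E[\bar S\mid\zeta]$. By Cauchy–Schwarz, $\mathbb E(h-\bar h)^2\le Ce^{-5\Lambda}$. Therefore

$$\mathbb E|e^{-h}-e^{-\bar h}|\le\mathbb E\big[|h-\bar h|(e^{-h}+e^{-\bar h})\big]\le Ce^{-2\Lambda}.$$

Since $\mathbb Ee^{-\bar h}\ge e^{-1}$, the two normalized laws differ by at most $Ce^{-2\Lambda}$ in TV.

*Rejection.* Propose $\zeta\sim N(0,I)$ and draw $P\sim\text{Poisson}(2)$. Accept with probability $\prod_{j\le P}(1-\bar S_j)/2$, using conditionally independent copies of $\bar S$. The acceptance probability given $\zeta$ is $e^{-1-\bar h(\zeta)}\ge e^{-2}$, so the accepted point has the law defined by $\bar h$.

Stopping after $C\Lambda$ proposals or evaluations of $\bar S$ changes the law by at most $e^{-2\Lambda}$. Each evaluation costs $O(b)$ queries. The total error is $Ce^{-2\Lambda}\le e^{-\Lambda}$. ∎

### A.2 PROOFS FOR ONE PHASE

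**Proof of Lemma 4.3.** In an ideal run, the conditional law of $\xi_j$ given $w$ and the past is a fixed Gaussian. We may therefore generate all the $\xi_j$ in advance. Write $\xi_j=\xi_j'+\xi_j''$, with independent parts of covariances $s_{\ell(j)}^2I$ and $\tau^2I$. Also generate in advance independent random seeds for the exact draws from $\pi^y$.

By (4), step $k$ samples from $\pi^{y_k}$, where

$$y_k=x_k+u_k+\eta\nabla f(x_k)=x_k+z_k-\eta e_k,$$

$$z_k=w_k-\eta\sum_{j:\,k\in I_j}\xi_j',\qquad e_k=\sum_{j:\,k\in I_j}\xi_j''.$$

The vector $(z_k)_k$ is a centered Gaussian with covariance $(\eta I-\eta^2\Sigma+\eta^2\Sigma)\otimes I_d=\eta I$. It is independent of $x_0$, the shifts, and the seeds. Conditioning on the shifts thus gives (3). Each $e_k$ has at most $J+1\le\Lambda$ summands. ∎

**Proof of Lemma 4.4.** First consider the stationary chain without shifts, whose path law we call $P_*$. We use a discrete form of the forward–backward decomposition of Lyons & Zheng (1988).

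The path $(x_0,y_0,\dots,y_{K-1},x_K)$ has the same law as its reversal. Hence the vectors $z_k'=y_k-x_{k+1}$ are also i.i.d. $N(0,\eta I)$, and $x_{k+1}-x_k=z_k-z_k'$. The first sum in (5) is consequently at most $2M\eta(\chi+\chi')$, where $\chi$ and $\chi'$ are chi-squared variables with $Kd/M$ degrees of freedom. Each exceeds $2Kd/M+3t$ with probability at most $e^{-t}$.

Let $\hat x_k$ be the mode of $\pi^{y_k}$. Since $y_k=\hat x_k+\eta\nabla f(\hat x_k)$,

$$\|u_k\|\le2\|\hat x_k-x_k\|\le2\|x_{k+1}-\hat x_k\|+2\|x_{k+1}-x_k\|.$$

The potential of $\pi^{y_k}$ has curvature between $1/\eta-1$ and $1/\eta+1$. Comparing Gaussian integrals gives

$$\mathbb E\big[e^{\|x_{k+1}-\hat x_k\|^2/(8\eta)}\mid x_0,y_0,\dots,y_k\big]\le\Big(\frac{1+\eta}{3/4-\eta}\Big)^{d/2}\le e^d.$$

Thus $\sum_k\|x_{k+1}-\hat x_k\|^2\le8\eta(Kd+t)$, except with probability $e^{-t}$. Taking $t=4\Delta$ shows that (5) fails under $P_*$ with probability at most $(2J+3)e^{-4\Delta}$.

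Now let $P$ be the path law in the lemma. The density $dP/dP_*$ is the product of $(\mu_0/\pi)(x_0)$ and the likelihood ratio of the Gaussian shifts. These factors are independent under $P_*$, so

$$\mathbb E_{P_*}(dP/dP_*)^2\le\exp\Big(\Delta+\eta\sum_k\|e_k\|^2\Big)\le e^{2\Delta}.$$

By Cauchy–Schwarz, the failure probability under $P$ is at most $\sqrt{2J+3}\,e^{-\Delta}\le e^{-\Lambda}$. ∎

**Proof of Theorem 4.5.** Except with probability $Ke^{-\Lambda}$, all shifts satisfy $\|e_k\|\le3\tau\Lambda\sqrt d$. In that case $\eta\sum_k\|e_k\|^2\le\Delta/16$. Condition on such shifts.

*Accuracy.* Let $\mu_K$ and $\mu_K'$ be the output laws without and with the shifts. Since $\Delta\le e^\Lambda$, Lemma 3.1 gives

$$R_3(\mu_K\|\pi)\le\Delta e^{-\eta K/(3\kappa)}\le e^{-\Lambda}.$$

Pinsker's inequality now proves part 2.

For part 1, data processing gives $R_4(\mu_K'\|\mu_K)\le2\eta\sum_k\|e_k\|^2\le\Delta/8$. By (2), $R_2(\mu_K'\|\pi)\le\Delta/4$. Convexity of $\chi^2$ divergence preserves this bound when we average over the admissible shifts.

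Under the averaged law, the density ratio exceeds $e^{\Delta/4+\Lambda}$ with probability at most $e^{-\Lambda}$, by Markov's inequality. Conditioning on the complement gives a law with $R_\infty\le\Delta/4+\Lambda+1\le\Delta/2$.

*Cost.* Assume (5). For a level $\ell<J$, put $M=2^\ell$. Cauchy–Schwarz gives

$$\sum_{k:\,\ell(k)=\ell}\frac{\|x_k-x_{k^-}\|}{\sigma_\ell}\le C\,\frac{K\sqrt{\eta d/M}+\sqrt{\eta K\Delta}}{\sigma_\ell}.$$

Since $\sigma_\ell\ge s_\ell$, the first term is at most $C\eta K\sqrt{\Lambda d}$. In part 1, $\sigma_\ell\ge\tau_\Delta$ bounds the second by $C\eta K\Lambda\sqrt d$. In part 2, $\sigma_\ell\ge s_J$ and $\Delta\le16\Lambda$ bound it by $C\eta K\Lambda$. There are at most $\Lambda$ levels and $\eta K\le12\kappa\Lambda$, so all GaussMean calls together cost $\tilde O(\kappa\sqrt d)$.

For the local steps,

$$\sum_k(1+\eta\|u_k\|^2)\le K+C\eta^2(Kd+\Delta)\le CK.$$

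These bounds also make the logarithms in Lemmas 3.2 and 3.3 $O(\Lambda)$. Computing $g_0$ costs $n$. ∎

### A.3 PROOF OF THEOREM 4.6

Normalize $f$ so that $\int e^{-f}=1$. For $Z\sim N(0,I)$, LSI gives

$$\mathrm{KL}(N(x,I)\|\pi)\le\tfrac\kappa2\,\mathbb E\|\nabla f(x+Z)-Z\|^2\le\kappa(\|\nabla f(x)\|^2+4d).$$

This divergence equals $\mathbb Ef(x+Z)-\frac d2\log(2\varpi e)$, which lies in $[f(x)-2d,f(x)]$ by smoothness. Together with (6), this yields

$$0\le f(x)\le\kappa(\|\nabla f(x)\|^2+6d),\qquad \|x-\mathbb E_\pi X\|\le3\kappa(\|\nabla f(x)\|+\sqrt d). \tag{9}$$

We first analyze an ideal run without the budget.

*Descent.* Suppose a round of step 2 starts with $\|\nabla f(x_0)\|\le2\gamma$. By (9), $f(x_0)\le10\kappa\gamma^2$. By (4), all gradient errors are at most $\gamma/8$, except with probability $Ke^{-\Lambda}$. While $\|g_k\|>\gamma/2$, smoothness then gives

$$f(x_{k+1})\le f(x_k)-\|g_k\|^2/4.$$

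The squared step lengths therefore sum to at most $40\kappa\gamma^2$. The round takes at most $160\kappa<K-1$ steps, has path length at most $80\kappa\gamma$, and ends with $\|\nabla f\|\le\gamma$.

At each level, the distances $\|x_k-x_{k^-}\|$ sum to at most the path length. Hence the round costs $n+\tilde O(\kappa\sqrt d)$. After $O(\Lambda)$ rounds we have $\|\nabla f(x)\|\le\sqrt d$.

*Sampling.* At the point $x+z$, the log density ratio of $N(x,I/2)$ to $\pi$ is at most

$$f(x+z)-\|z\|^2\le f(x)+\tfrac12\|\nabla f(x)\|^2\le8\kappa d.$$

Apply Theorem 4.5 to the $O(\Lambda)$ phases in turn. Between phases, couple the output to the nearby law in part 1.

A real run differs from an ideal run by at most $e^{-\Lambda}$ in TV per subroutine call. All these errors and the probability of exceeding the budget total at most $CK\Lambda e^{-\Lambda}$. The point entering step 5 is therefore within TV distance $CK\Lambda e^{-\Lambda}+e^{-\Lambda/2}\le e^{-\Lambda/3}$ of $\pi$.

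*Smoothing.* By (6) and (9), $\pi(\|X-x_{\rm in}\|>D)\le e^{-\Lambda}$ and $\mathbb E_\pi\|X-x_{\rm in}\|^4\le D^4$. Let $\nu$ be the law after projection. A maximal coupling and Cauchy–Schwarz give $W_2(\nu,\pi)^2\le CD^2e^{-\Lambda/6}$.

Put $s^2=\epsilon/(4d)$ and $\pi_s=\pi*N(0,s^2I)$. Joint convexity of KL gives $\mathrm{KL}(\mu\|\pi_s)\le W_2(\nu,\pi)^2/(2s^2)$.

Smoothness gives $f(x+z)-f(x)\le f(x)-f(x-z)+\|z\|^2$, and $\mathbb E_\pi e^{f(X)-f(X-z)}=1$. Thus, for $z\sim N(0,s^2I)$,

$$e^{R_2(\pi_s\|\pi)}\le\mathbb E_z\mathbb E_\pi e^{f(X+z)-f(X)}\le\mathbb E_ze^{\|z\|^2}\le e^{2ds^2}.$$

The Donsker–Varadhan inequality now yields

$$\mathrm{KL}(\mu\|\pi)\le2\,\mathrm{KL}(\mu\|\pi_s)+R_2(\pi_s\|\pi)\le\frac{CdD^2e^{-\Lambda/6}}\epsilon+\frac\epsilon2\le\epsilon$$

for large $C_0$. The TV and $W_2$ bounds follow from Pinsker's inequality and (6). The budget enforces the query bound. ∎

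### A.4 PROOF OF THEOREM 4.7

In every tree, replace the computation of $g_0$ by

$$g_0=\nabla f(x_{\rm in})+\text{GaussMean}\big((\nabla f_i(x_0)-\nabla f_i(x_{\rm in}))_i,\ \sigma_J\big).$$

This leaves the ideal law unchanged and costs $\tilde O(1+\|x_0-x_{\rm in}\|/\sigma_J)$. By (9), we may assume $R\le e^\Lambda$.

In a descent round, (9) gives $\|x_0-x_{\rm in}\|\le R+9\kappa\gamma$, so the cost is $\tilde O(R+\kappa\sqrt d)$.

In a phase, $R_\infty(\mu_0\|\pi)\le\Delta$ and (6) give $\|x_0-x_{\rm in}\|\le R+\sqrt{\kappa d}+2\sqrt{\kappa\Delta}$, except with probability $e^{-\Delta}$. Also $1/\sigma_J=\tilde O\big(\sqrt\kappa\,(1\wedge\sqrt{d/\Delta})\big)$. The cost is therefore $\tilde O(R\sqrt\kappa+\kappa\sqrt d)$.

Replace $n$ by $R\sqrt\kappa$ in the budget. The rest of Appendix A.3 is unchanged. ∎

## B PROOFS FOR THE LOWER BOUNDS

We hide about $\kappa/\sqrt m$ keys of $m$ bits each, which must be learned in order at a cost of $\Omega(m)$ queries per key. Arranging the keys in a tree lets them share $O(\log\kappa)$ blocks of coordinates. Notation in this appendix is independent of Appendix A.

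### B.1 THE HARD POTENTIAL

Take a complete binary tree of height $J\ge1$, and put $N=2^J$. Number its nodes $1,\dots,T$ in post-order: left subtree, right subtree, then parent. The root is $T=2N-1$. A node $v$ of height $\ell$ has scale $r_v=2^{\ell/2}$ and a key $a_v\in\{\pm m^{-1/2}\}^m$.

Reserve $2J+1$ disjoint blocks of $m$ coordinates. The root has its own block. At each lower height, the left children share one block and the right children share another. Let $y_v$ be the block of $x$ belonging to $v$, divided by $r_v$. Define

$$\rho(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad c_v=\langle a_v,\rho(y_v)\rangle,\qquad b_v=\phi(c_v).$$

Here $\phi$ is $0$ below $0.8$, is $1$ above $0.9$, and equals $\sin^2(5\varpi(c-0.8))$ in between. It has a Lipschitz derivative, with $\phi'=10\varpi\sqrt{\phi(1-\phi)}$.

For fixed $x$, consider the following random descent. A *test* of $u$ succeeds independently with probability $b_u$.

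- Test the root. On success, stop with outcome $V=T+1$. On failure, visit the root.
- When visiting a leaf $v$, stop with $V=v$.
- When visiting an internal node $v$, test its right child and stop with $V=v$ on success. Otherwise test its left child. Visit the right child if this second test succeeds, and the left child if it fails.

Three properties follow from the definition. At most one node is tested in each block. An outcome $V=v\le T$ requires a failed test of $v$. If $u$ is tested, then $V>u$ exactly when that test succeeds.

Put $S_v=4\sum_{u<v}r_u^2$, and define the payoffs

$$G_v=-S_v-r_v^2(1+c_v)\quad(v\le T),\qquad G_{T+1}=-S_{T+1}-N\langle a_T,y_T\rangle.$$

For $\lambda=c/J^2$ with $c$ sufficiently small, set

$$F(x)=\mathbb E\,G_V(x)+\tfrac\lambda2\|x\|^2.$$

For $i\in[m]$, define $F_i$ by replacing $c_v$ with $m\,a_{v,i}\,\rho_i(y_v)$ in the payoffs $G_v$, $v\le T$. The tests are unchanged, so $F=\frac1m\sum_iF_i$.

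**Lemma B.1.** *Every $\nabla F_i$ is $H$-Lipschitz, with $H=CJ^2\sqrt m$. Also $\|\nabla F(x)-\lambda x\|\le CJ\sqrt N$.*

*Proof.* Let $Q_u$ be the expected payoff for $F_i$ when the descent is started at the test of $u$. Write $Q_u=b_uQ_u^++(1-b_u)Q_u^-$, where the superscripts indicate success and failure. Put $M=J+\sqrt m$.

For $u\ne T$, all remaining outcomes lie in the subtree of $u$'s parent. The squared scales in that subtree sum to at most $2(J+1)r_u^2$. Hence $|Q_u^+-Q_u^-|\le CMr_u^2$.

We have $\|\nabla b_u\|\le C/r_u$ and, almost everywhere, $\|\nabla^2b_u\|\le C/r_u^2$. The payoff at $v$ has gradient norm at most $\sqrt m\,r_v$ and Hessian norm at most $C\sqrt m$.

By the product rule, each test adds at most $CMr_u$ to the gradient bound. There are at most two tests at each height, so summing the geometric series gives $\|\nabla Q_u^\pm\|\le CMr_u$. A second differentiation gives

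$$\|\nabla^2Q_u\|\le\max_\pm\|\nabla^2Q_u^\pm\|+CM.$$

At the root, the payoff difference has an extra factor $1+\|y_T\|$. This is canceled by the bounds $\|D^j\rho(y)\|\le C(1+\|y\|)^{-j}$ for $j=1,2$. There are at most $2J+1$ tests, so the Hessian norm is at most $CJM$.

For $F$ itself the same recursion holds with $M=J+1$, which proves the second claim. ∎

### B.2 THE LOG-SOBOLEV CONSTANT

**Lemma B.2.** *Let $\|a\|=1$ and $w,w'\ge0$. If $\|(w'I+wD\rho(y))a-\lambda y\|\le\lambda/10$, then $w+w'\le640\lambda$ or $\langle a,\rho(y)\rangle>0.9$.*

*Proof.* Write $s=\sqrt{1+\|y\|^2}$, so that $D\rho=(I-\rho\rho^\top)/s\succeq s^{-3}I$. If $s\le5$, then $w+w'\le125\cdot5.1\lambda$.

Suppose $s>5$, and call the residual vector $e$. Taking its inner product with $\rho$ gives

$$(w'+w/s^3)\langle a,\rho\rangle=\lambda s\|\rho\|^2+\langle e,\rho\rangle>0.$$

Moreover,

$$(w'+w/s)\,a=(\lambda s+w\langle a,\rho\rangle/s)\,\rho+e.$$

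Thus $a$ is a positive multiple of $\rho+e'$ for some $\|e'\|\le1/50$. It follows that $\langle a,\rho\rangle\ge\|\rho\|-2/50>0.9$. ∎

Let $x^\star$ have root block $\sqrt N a_T/\lambda$ and all other coordinates zero. On the open set $\{c_T>0.9\}$, which contains the ball of radius $3$ about $x^\star$,

$$F(x)=F(x^\star)+\tfrac\lambda2\|x-x^\star\|^2. \tag{10}$$

**Lemma B.3.** *If $\|x-x^\star\|\ge1$, then $\|\nabla F(x)\|\ge\lambda/20$ and $F(x)-F(x^\star)\le A\|\nabla F(x)\|^2$, where $A=CJ^8N$.*

*Proof.* Let $\Gamma_u=Q_u^--Q_u^+$, now computed for $F$. Failure of the test of $u$ gives a payoff at least $-S_u-2r_u^2$. Success gives a payoff at most $-S_u-4r_u^2$; for the root this holds whenever $b_T>0$. Thus $\Gamma_u\ge2r_u^2$ whenever $\phi'(c_u)\ne0$.

In a non-root block of scale $r$ and normalized variable $y$, the gradient of $F$ divided by $r$ is

$$\lambda y-D\rho(y)\sum_{u\text{ in the block}}w_ua_u,\qquad w_u=\Pr(V=u)+\Pr(u\text{ tested})\,\frac{\phi'(c_u)\Gamma_u}{r^2}. \tag{11}$$

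Here $0\le w_u\le CJ\Pr(u\text{ tested})$. In the root block the same formula holds with $w_T\ge0$ and the additional term $-w_T'a_T$, where $w_T'=b_T$. Put $w_u'=0$ for all other nodes.

Suppose $\|\nabla F(x)\|\le\lambda/20$. Follow the path that takes the more likely result of each test. We claim that every node $u$ tested on this path satisfies the hypothesis of Lemma B.2 with $(w_u,w_u')$, and that

$$b_u\wedge(1-b_u)\le900\lambda^2.$$

Assume this for the earlier tests. The random descent leaves the path before testing $u$ with probability at most $900(2J+1)\lambda^2\le1/2$. Only in that event can another node in $u$'s block be tested. The other weights in (11) therefore sum to at most $CJ^2\lambda^2\le\lambda/20$, and Lemma B.2 applies.

If $c_u>0.9$, then $b_u=1$. Otherwise,

$$640\lambda\ge w_u\ge\phi'(c_u)\ge22\sqrt{b_u\wedge(1-b_u)}.$$

This proves the claim.

The whole path consequently has probability at least $1/2$. If it ended at $v\le T$, then $w_v\ge1/2>640\lambda$, so $b_v=1$. This contradicts the failed test of $v$. The path therefore ends at $T+1$. Then $w_T'\ge1/2$, which forces $c_T>0.9$. Equation (10) gives $\|x-x^\star\|\le1/20$, proving the first assertion.

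For the second, every payoff with positive probability is nonpositive, so $F(x)\le\lambda\|x\|^2/2$. Also $F(x^\star)=-4(J+1)N-N/(2\lambda)$. Lemma B.1 gives

$$F(x)-F(x^\star)\le\big(\|\nabla F(x)\|^2+CJ^2N\big)/\lambda.$$

Now use $\|\nabla F(x)\|\ge\lambda/20$ and $\lambda=c/J^2$. ∎

**Lemma B.4.** *For $\beta=1600Hd/\lambda^2$, the law $\pi\propto e^{-\beta F}$ satisfies LSI with constant at least $c\beta/A$. Moreover, $\pi(c_T>0.9)\ge0.99$.*

*Proof.* Put $f=\beta(F-F(x^\star))$ and $Z=\int e^{-f}$, which is finite by Lemma B.1. Let $B_j$ be the ball of radius $j$ about $x^\star$, and write $\mathcal D(h)=\int\|\nabla h\|^2d\pi$. We must prove $\operatorname{Ent}_\pi(g^2)\le C(A/\beta)\mathcal D(g)$.

*Outside the well.* Let $h$ be bounded, Lipschitz, and zero on $B_1$. Put $\psi=he^{-f/2}/\sqrt Z$. Integration by parts, Lemma B.3, and the bound $\operatorname{tr}\nabla^2f\le\beta Hd$ give

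$$\mathcal D(h)=\int\|\nabla\psi\|^2+\int\Big(\tfrac14\|\nabla f\|^2-\tfrac12\operatorname{tr}\nabla^2f\Big)\psi^2\ge\int\|\nabla\psi\|^2+\tfrac18\int\|\nabla f\|^2\psi^2. \tag{12}$$

In particular, $\int h^2d\pi\le3200(\beta\lambda)^{-2}\mathcal D(h)$.

Choose $2$-Lipschitz functions $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, where $\chi_2=0$ on $B_1$ and $\chi_2=1$ outside $B_2$. Taking $h=\chi_2$ shows that $\pi(B_2)\ge0.99$. This proves the mass claim. By (10), it also gives $Z\le Z_0/0.99$, where $Z_0=(2\varpi/(\beta\lambda))^{d/2}$.

For $\int\psi^2=1$, the Euclidean log-Sobolev inequality (Lieb & Loss, 2001, Theorem 8.14) states that

$$\int\psi^2\log\psi^2\le\frac2{\beta\lambda}\int\|\nabla\psi\|^2-d-\log Z_0.$$

We have $\operatorname{Ent}_\pi(h^2)=\int\psi^2\log\psi^2+\int f\psi^2+\log Z$, and $f\le(A/\beta)\|\nabla f\|^2$ outside $B_1$. Thus (12) and homogeneity yield

$$\operatorname{Ent}_\pi(h^2)\le8(A/\beta)\mathcal D(h). \tag{13}$$

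*Inside the well.* The law $\pi$ conditioned on $B_2$ is $\beta\lambda$-strongly log-concave. It therefore satisfies LSI and the Poincaré inequality with that constant. For $h$ supported in $B_2$, it follows that

$$\operatorname{Ent}_\pi(h^2)\le\frac2{\beta\lambda}\mathcal D(h)+\log\frac1{\pi(B_2)}\int h^2d\pi. \tag{14}$$

*Combining the regions.* Let $\tilde g$ be $g$ minus its mean on $B_2$. Then $\int_{B_2}\tilde g^2d\pi\le\mathcal D(g)/(\beta\lambda)$, so $\mathcal D(\chi_j\tilde g)\le10\mathcal D(g)$. Applying (12) to $\chi_2\tilde g$ also gives $\int\tilde g^2d\pi\le C\mathcal D(g)/(\beta\lambda)$.

Rothaus's lemma (Bakry et al., 2014, Lemma 5.1.4) states that $\operatorname{Ent}((h+a)^2)\le\operatorname{Ent}(h^2)+2\int h^2d\pi$ for every constant $a$. Together with subadditivity of entropy, it gives

$$\operatorname{Ent}_\pi(g^2)\le\sum_{j=1}^2\operatorname{Ent}_\pi\big((\chi_j\tilde g)^2\big)+2\int\tilde g^2d\pi.$$

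Equations (13) and (14) finish the proof. ∎

### B.3 PROOF OF THEOREM 4.8

*The term $n$.* For $z\in\{0,1\}^n$, take $f_i(x)=\|x\|^2/2-20nz_ix_1$. The target is a standard Gaussian whose first coordinate has mean $20\sum_iz_i$. A sample with TV error $1/10$ determines the parity of $z$ with probability above $2/3$. Each gradient query can be simulated by two bit queries, and parity needs $\Omega(n)$ quantum queries (Beals et al., 2001).

*Parameters.* Let $m=n\wedge\lfloor d/(3\log_2\kappa)\rfloor$. By hypothesis, $m$ is at least a large constant times $\log\kappa$.

Use $\lfloor n/m\rfloor$ copies of each $\beta F_i$, multiplied by $n/(m\lfloor n/m\rfloor)\le2$, and set the remaining components to zero. Their average is $\beta F$. By Lemmas B.1 and B.4, the condition number is at most $CHA\le C'J^{10}2^J\sqrt m$.

Choose the largest $J\ge1$ for which this is at most $\kappa$. If there is none, then $\kappa\sqrt{n\wedge d}=O(n)$ and we are done. Otherwise the $2J+1$ blocks fit in $\mathbb R^d$, and

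$$\frac{c\,\kappa}{\sqrt m\,\log^{10}\kappa}\le T\le2\kappa.$$

After rescaling space to make $L=1$, Lemma B.1 shows that $\|\nabla f(0)\|$ is polynomial in $\kappa d$. Every choice of keys thus gives an admissible instance. We keep the unscaled coordinates below and draw the keys independently and uniformly.

*Truncated oracles.* Define $O_t$ by setting $b_v\equiv0$ for all $v\ge t$. It agrees with the true oracle outside

$$\mathcal B_t=\{x:\ c_v(x)>0.8\text{ for some }v\ge t\},$$

because $b_v$ and $\nabla b_v$ both vanish when $c_v\le0.8$.

An outcome $V=v>1$ requires a successful test of $v-1$. For an internal node, $v-1$ is its right child. For a leaf, it is the left sibling at the last right turn on the path to that leaf. For $v=T+1$, it is the root. The truncated descent therefore has $V\le t$.

Consequently, an answer of $O_t$ for a copy of $F_i$ depends only on $a_1,\dots,a_{t-1}$ and the single sign $a_{t,i}$. With the earlier keys fixed, every matrix entry of $O_t$ is an affine function of $a_t$.

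*One key at a time.* Let $q=\lfloor m/50\rfloor$, and suppose the algorithm makes at most $qT$ queries. Defer its measurements and divide the queries into $T$ epochs of length $q$. Consider the run that uses $O_t$ throughout epoch $t$.

Fix $a_1,\dots,a_{t-1}$. At any time in epoch $t$, the state is independent of later keys and has a Fourier expansion

$$\psi(a_t)=\sum_{S\subseteq[m],\ |S|\le q}\ \prod_{i\in S}\operatorname{sign}(a_{t,i})\,\psi_S.$$

The number of terms is $D_q\le(50e)^{m/50}\le e^{m/10}$. For every positive semidefinite measurement operator $E$, Cauchy–Schwarz and Parseval give

$$\|E^{1/2}\psi(a_t)\|^2\le D_q\sum_S\|E^{1/2}\psi_S\|^2=D_q\,\mathbb E_{a'}\|E^{1/2}\psi(a')\|^2.$$

Thus the law of any measured point is at most $D_q$ times a probability law independent of $a_t,\dots,a_T$. For fixed $x$, Hoeffding's inequality gives $\Pr(c_v(x)>0.8)\le e^{-0.32m}$. A measured point therefore lies in $\mathcal B_t$ with probability at most $Te^{-m/5}$. This applies to the query register in every epoch, and to the output after epoch $T$.

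*Comparison with the true run.* Replacing one truncated query by a true query changes the state by at most twice the norm of its projection onto $\mathcal B_t$. Telescoping over the states of the truncated run, the expected distance between the final states is at most

$$2qT\sqrt{Te^{-m/5}}\le1/10.$$

The true output therefore satisfies $c_T>0.8$ with probability at most $Te^{-m/5}+1/5<1/2$. By Lemma B.4, a correct sampler satisfies it with probability at least $0.89$.

Hence more than $qT=\Omega(\kappa\sqrt m/\log^{10}\kappa)$ queries are necessary. Finally, $m\ge c(n\wedge d)/\log\kappa$. ∎

### B.4 PROOF OF PROPOSITION 4.9

Put $t=\lfloor n/2\rfloor$ and $g=\lceil C_2n/(\kappa\sqrt d)\rceil\le n/4$, where $C_2$ is a large constant. For $z\in\{0,1\}^n$ of Hamming weight $t$ or $t+g$, take

$$f_i(x)=\tfrac12\Big(\frac1\kappa+\frac{z_i-t/n}2\Big)\|x\|^2.$$

Each component is $1$-smooth. The average is at least $1/\kappa$-strongly convex and has minimizer $0$.

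The variances of the two possible targets have ratio at least $1+C_2/(2\sqrt d)$. The means of $\log\|X\|^2$ therefore differ by at least $\log(1+C_2/2)/\sqrt d$, while its variance is $O(1/d)$ under either target. For large $C_2$, a sample with TV error $1/10$ distinguishes the two weights with probability above $2/3$.

Distinguishing weights $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+g$, for $g\le n/4$, requires $\Omega(n/g)$ quantum queries (Nayak & Wu, 1999). This is $\Omega(n\wedge\kappa\sqrt d)$. ∎
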